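# A short derivation of the one-stage smoothing factor of two-color distributive relaxation for 2D Stokes flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu and Zhang gave closed formulas for the optimal one-stage parameter and smoothing factor of two-color Jacobi relaxation for $ch^2\Delta_h^2-\Delta_{2h}$. This operator is the pressure block in distributive relaxation of the stabilized non-staggered Stokes equations. We give a short, self-contained proof for every $c>0$. As in their work, the factor refers to one sweep and to the pairs of Fourier modes that contain a low frequency. The proof rests on a factorization of one minus the relevant eigenvalue. One extreme value then follows by completing a square, and the other is the maximum of a cubic in one variable. A single formula covers all $c>0$, including the previously separate case $c=1/8$, where an arithmetic slip is corrected. We also prove the bound $11/43$ on this factor for $c\ge 1/27$, and show that its minimum is not attained at $c=1/8$.

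## 1. Introduction

The efficiency of a multigrid solver for the Stokes equations

$$-\Delta\vec u+\nabla p=\vec f,\qquad \nabla\cdot\vec u=0\qquad\text{in }\Omega\subseteq\mathbb R^2 \tag{1}$$

depends on how well its relaxation damps oscillatory errors. On a non-staggered grid, central differences are commonly stabilized by a term $-ch^2\Delta_hp$ in the continuity equation, so the damping depends on the constant $c>0$.

Distributive relaxation goes back to Brandt and Dinar [1]. Its study by local Fourier analysis (LFA) is described in [2,3]. Kuo and Chan [4] developed two-color Fourier analysis for red-black orderings. Analytical red-black smoothing factors for second-order operators were obtained by Yavneh [5,6], and for complex-shifted operators by Hocking and Greif [7]. He and MacLachlan [8] optimized distributive weighted Jacobi relaxation for stabilized finite element discretizations of (1).

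The closest work is that of Zhu and Zhang [9], whose main result, Theorem 4, expresses the optimal one-stage parameter and smoothing factor of the pressure block in terms of $c$. (We have not been able to consult their earlier article [10] on this relaxation.) The proof in [9] is the only one known to us. It expands an eigenvalue as a polynomial in two variables on a square, solves for a critical point, and substitutes the resulting radical back. The extrema are selected from this value and the four corner values, and the calculation is repeated for $c=1/8$. The comparison of these values and the examination of the edges are not written out there.

In this paper the eigenvalue is kept in factored form (Proposition 1). The elementary inequalities $\frac12(\xi+\eta)^2\le\xi^2+\eta^2\le\xi+\eta$ on $[0,1]^2$ then reduce both global extrema to one variable (Theorem 3). No two-variable critical points, edge or corner comparisons, or cases in $c$ are needed, and every step can be checked by hand. The setting and the expanded formulas in Theorem 3(i) are due to [9]. The pairing of modes, the use of cosines as variables and the balancing of extreme eigenvalues are standard [2–6]. No result of [9] is used in the proofs.

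## 2. Discrete Stokes flow and LFA

### 2.1 The stabilized discretization

Let $G_h=h\mathbb Z^2$. Write $\Delta_h$ for the five-point Laplacian and $\partial_x^h,\partial_y^h$ for the central first differences. The stabilized discretization of (1) is

$$L_h=\begin{pmatrix}-\Delta_h&0&\partial_x^h\\0&-\Delta_h&\partial_y^h\\ \partial_x^h&\partial_y^h&-ch^2\Delta_h\end{pmatrix},\qquad c>0. \tag{2}$$

We also put $\Delta_{2h}=(\partial_x^h)^2+(\partial_y^h)^2$.

### 2.2 Fourier modes and symbols

A constant-stencil operator $D_h$ multiplies the mode $\exp(i\vec\theta\cdot\vec x/h)$ by its symbol $\tilde D_h(\vec\theta)$. In particular,

$$-h^2\tilde\Delta_h=4-2\cos\theta_1-2\cos\theta_2,\qquad -h^2\tilde\Delta_{2h}=\sin^2\theta_1+\sin^2\theta_2. \tag{3}$$

Each low frequency $\vec\theta^{\,0}=\vec\theta\in\Theta_{low}=(-\pi/2,\pi/2]^2$ is paired with the high frequency $\vec\theta^{\,1}=\vec\theta+(\pi,\pi)$. Let $\varphi^0,\varphi^1$ be the corresponding modes. In this basis of their span, the ideal coarse-grid correction is $\widehat Q=\operatorname{diag}(0,1)$.

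## 3. Fourier representation of two-color relaxation

Let $D_h$ be a scalar constant-stencil operator with central coefficient $l_0\ne0$, and put $T=D_h/l_0$. A point $(k_1h,k_2h)$ is red if $k_1+k_2$ is even, and black otherwise. Let $P_R$ and $P_B$ denote multiplication by the indicator functions of the two colors. A Jacobi step on the red points, followed by one on the black points, has the error operator

$$S=(I-P_BT)(I-P_RT).$$

The one-stage relaxation weights this complete sweep: $S(\omega)=I-\omega(I-S)$, with $\omega\in\mathbb R$.

**Proposition 1.** *The span of $\varphi^0,\varphi^1$ is invariant under $S(\omega)$. If $\widehat S(\vec\theta,\omega)$ is the matrix of the restriction, then $\widehat Q\widehat S(\vec\theta,\omega)$ has the eigenvalues $0$ and $1-\omega\mu$, where*

$$\mu=\tau_1\Big(1-\frac{\tau_1-\tau_0}{4}\Big),\qquad \tau_\alpha=\tilde D_h(\vec\theta^{\,\alpha})/l_0. \tag{4}$$

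Proof. Since $\varphi^1=(-1)^{k_1+k_2}\varphi^0$, we have

$$P_R\varphi^1=P_R\varphi^0=\tfrac12(\varphi^1+\varphi^0),\qquad P_B\varphi^1=-P_B\varphi^0=\tfrac12(\varphi^1-\varphi^0).$$

Together with $T\varphi^\alpha=\tau_\alpha\varphi^\alpha$, this gives the invariance. From $P_R+P_B=I$ we get $I-S=(I-P_BTP_R)T$, and therefore

$$(I-S)\varphi^1=\tau_1\Big[\varphi^1-\frac{\tau_1-\tau_0}{4}(\varphi^1-\varphi^0)\Big]. \tag{5}$$

Thus $\widehat Q\widehat S(\vec\theta,\omega)$ has a zero first row and the second diagonal entry $1-\omega\mu$. □

## 4. Smoothing analysis for Stokes flow

### 4.1 Distributive relaxation

The usual distribution operator [2,3] makes (2) triangular:

$$C_h=\begin{pmatrix}I&0&-\partial_x^h\\0&I&-\partial_y^h\\0&0&-\Delta_h\end{pmatrix},\qquad L_hC_h=\begin{pmatrix}-\Delta_h&0&0\\0&-\Delta_h&0\\ \partial_x^h&\partial_y^h&ch^2\Delta_h^2-\Delta_{2h}\end{pmatrix}. \tag{6}$$

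Each transformed equation is relaxed for its diagonal unknown, with its own parameter. The error operator is then block triangular, so its smoothing factor is the largest of the factors of the diagonal blocks.

### 4.2 The optimal one-stage parameter

As in [9], the smoothing factor for one sweep is

$$\rho(\omega)=\sup_{\vec\theta\in\Theta_{low}}\operatorname{spr}\big(\widehat Q\widehat S(\vec\theta,\omega)\big)=\sup_{\vec\theta\in\Theta_{low}}|1-\omega\mu|, \tag{7}$$

where $\operatorname{spr}$ denotes the spectral radius. Suppose that $\mu$ is real, with minimum $\mu_->0$ and maximum $\mu_+$. Then $\rho(\omega)\ge1$ for $\omega\le0$, while $\rho(\omega)=\max\{1-\omega\mu_-,\ \omega\mu_+-1\}$ for $\omega>0$. The first entry decreases and the second increases, so the optimum occurs where they agree:

$$\omega_{opt}=\frac{2}{\mu_++\mu_-},\qquad \rho_{opt}=\frac{\mu_+-\mu_-}{\mu_++\mu_-}. \tag{8}$$

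These are the quantities of [9, (37)], where the notation is $S_{max}=1-\mu_-$ and $S_{min}=1-\mu_+$.

### 4.3 Optimal smoothing factors of the diagonal blocks

Put

$$\xi=\cos\theta_1,\qquad \eta=\cos\theta_2,\qquad t=\frac{2+\xi+\eta}{4}.$$

As $\vec\theta$ runs through $\Theta_{low}$, the point $(\xi,\eta)$ covers $[0,1]^2$ and $t$ covers $[\frac12,1]$. By (3), the symbol of $-h^2\Delta_h$ is $8(1-t)$ at $\vec\theta^{\,0}$ and $8t$ at $\vec\theta^{\,1}$.

**Theorem 2** ([9, Theorem 3]). *For $-\Delta_h$, the factor (7) is minimized at $\omega_{opt}=16/17$, with $\rho_{opt}=1/17$.*

Proof. Here $\tau_0=2(1-t)$ and $\tau_1=2t$. Hence $\mu=t(3-2t)$, whose range is $[1,\frac98]$. Apply (8). □

For the pressure block, define

$$A=1+36c,\qquad B=288c^2-60c-1,\qquad C=32c(8c-1),$$

$$R=B^2+3AC=1+24c+336c^2-6912c^3+82944c^4.$$

**Theorem 3** (cf. [9, Theorem 4]). *For $ch^2\Delta_h^2-\Delta_{2h}$ with any $c>0$, the optimal parameter and the minimum of (7) are*

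$$\omega_{opt}(c)=\frac{2(1+20c)^2}{M+m},\qquad \rho_{opt}(c)=\frac{M-m}{M+m}, \tag{9}$$

*where*

$$m=64c(1+4c),\qquad M=\frac{8A^2(2\sqrt R-B)}{3(\sqrt R-B)^2}. \tag{10}$$

*In particular, the following hold.*

*(i) For $c\ne\frac18$,*

$$\omega_{opt}(c)=\frac{3456c^2(1-8c)^2(1+20c)^2}{N_++R^{3/2}},\qquad \rho_{opt}(c)=\frac{N_-+R^{3/2}}{N_++R^{3/2}},$$

*where*

$$\begin{aligned}N_+&=-1-36c+2736c^2+157248c^3-2115072c^4-2985984c^5+52199424c^6,\\ N_-&=-1-36c+2736c^2-63936c^3+539136c^4-2985984c^5-4423680c^6.\end{aligned}$$

*(ii) $\omega_{opt}(\frac18)=\frac{28}{31}$ and $\rho_{opt}(\frac18)=\frac{25}{217}$.*

Proof. The central coefficient is $d/h^2$ with $d=1+20c$. Put $E=2-\xi^2-\eta^2$. By (3),

$$d\tau_0=64c(1-t)^2+E,\qquad d\tau_1=64ct^2+E.$$

The term $E$ cancels in $\tau_1-\tau_0$, and (4) becomes

$$F:=d^2\mu=(1+36c-32ct)(64ct^2+E). \tag{11}$$

The first factor is positive. The inequalities $\xi+\eta\ge\xi^2+\eta^2\ge\frac12(\xi+\eta)^2$ give

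$$4(1-t)\le E\le 8t(1-t), \tag{12}$$

with equality on the right when $\xi=\eta$. By (8), formula (9) follows once we show that $\min F=m$ and $\max F=M$.

*The minimum.* The left inequality in (12) yields

$$\begin{aligned}F-m&\ge4(1-t)\big[1+(20-48t)c+64(8t^2-t-1)c^2\big]\\ &=4(1-t)\big[(1+10c-24ct)^2+4c^2(104t-16t^2-41)\big]\ge0,\end{aligned}$$

because $104t-16t^2\ge88t\ge44$. Equality holds at $\xi=\eta=1$.

*The maximum.* The right inequality in (12) yields $F\le8g(t)$, where

$$g(t)=t(1+36c-32ct)\big(1+(8c-1)t\big)=At+Bt^2-Ct^3. \tag{13}$$

For each $t\in[\frac12,1]$, equality holds at $\xi=\eta=2t-1$. The derivative $g'$ has degree at most two, and

$$g'(\tfrac12)=96c^2>0,\qquad g'(1)=-(1-6c)^2-156c^2<0.$$

So $g'$ has exactly one zero $t_*$ in $(\frac12,1)$, and $t_*$ maximizes $g$ on $[\frac12,1]$. Let $w=-\frac12g''(t_*)=3Ct_*-B\ge0$. The equation $g'(t_*)=0$ reads $A=t_*(w-B)$, so that $w>B$. Multiplying it by $3C$ gives $3AC=w^2-B^2$, that is, $w=\sqrt R$. Consequently

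$$\max F=8g(t_*)=8t_*^2(w-Ct_*)=\frac83\Big(\frac{A}{w-B}\Big)^2(2w-B)=M.$$

This proves (9) for all $c>0$.

Parts (i) and (ii) only rewrite (9). If $c\ne\frac18$, then $A/(w-B)=(w+B)/(3C)$. With $K=\frac{27}{16}C^2=1728c^2(1-8c)^2$ we obtain

$$KM=\tfrac12(w+B)^2(2w-B)=R^{3/2}+\tfrac12B(3R-B^2).$$

Multiplying out gives

$$\begin{aligned}\tfrac12B(3R-B^2)&=(288c^2-60c-1)(82944c^4+6912c^3-1008c^2-24c+1)\\ &=-1-36c+2736c^2+46656c^3-787968c^4-2985984c^5+23887872c^6,\\ Km&=110592c^3-1327104c^4+28311552c^6.\end{aligned}$$

Hence $K(M\pm m)=N_\pm+R^{3/2}$, which is (i). At $c=\frac18$ we have $A=\frac{11}2$, $B=-4$ and $R=16$. Thus $M=\frac{121}8$ and $m=12$, which gives (ii). □

**Remark.** The value of $\omega_{opt}(\frac18)$ is printed as $98/217$ in [9]. This is an arithmetic slip: the expression $2/(2-\frac1{49}+\frac{23}{98})$ in [9, (57)] equals $196/217=28/31$. In particular, $\omega_{opt}$ is continuous at $\frac18$. All other formulas of [9, Theorem 4] agree exactly with (i) and (ii).

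In [9], bounds on $\rho_{opt}(c)$ are obtained with the help of a plot. The product (13) allows us to prove the upper bounds and to correct the lower bound. This is not needed for Theorem 3.

**Corollary 4.** *The function $\rho_{opt}(c)$ in (9) has the following properties.*

*(a) $\frac19<\rho_{opt}(c)<1$ for all $c>0$, and $\rho_{opt}(c)\to1$ as $c\to0$.*

*(b) $\rho_{opt}(c)<\frac{11}{43}$ for $c\ge\frac1{27}$, and $\rho_{opt}(c)\to\frac{11}{43}$ as $c\to\infty$.*

*(c) $\rho_{opt}(c)\ge\rho_{opt}(\frac1{27})>\frac{25}{217}$ for $0<c\le\frac1{27}$.*

*(d) $\rho_{opt}'(\frac18)<0$. Hence the lower bound $\frac{25}{217}$ in [9, (59), (62)] fails for $c$ slightly larger than $\frac18$.*

Proof. We have $\rho_{opt}=(\kappa-1)/(\kappa+1)$, which increases with $\kappa=M/m$. Put $z=1/c$ and $s=1-t$. By (13),

$$\kappa(z)=\max_{0\le s\le1/2}(1-s)(1+as)(1+bs),\qquad a=\frac{32}{z+4},\quad b=\frac z8-1. \tag{14}$$

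Taking $s=\frac13$ gives

$$\kappa\ge\frac54+\frac{3-43c+164c^2}{108c(1+4c)}.$$

The numerator has negative discriminant, so $\kappa>\frac54$. The right side also tends to infinity as $c\to0$. This proves (a).

Formula (14) extends $\kappa$ continuously to $z=0$. Since $ab=4-\frac32a$,

$$(1+as)(1+bs)=1+4s^2+bs+as(1-\tfrac32s).$$

This is convex in $z\ge0$ for each $s\in[0,\frac12]$, so $\kappa$ is convex. The arithmetic-geometric mean inequality gives

$$(4-4s)^2(1+8s)\le3^3,\qquad (89-89s)(31+32s)(24+57s)\le48^3,$$

with equality in the first at $s=\frac14$. Therefore $\kappa(0)=\frac{27}{16}$ and $\kappa(27)\le48^3/(267\cdot248)<\frac{27}{16}$. Convexity now gives (b).

Taking $s=\frac12$ gives $\kappa(27)\ge\frac{1645}{992}>\frac{121}{96}=\kappa(8)$. By convexity, $\kappa$ increases on $[27,\infty)$, which proves (c).

Finally, $g'(t_*)=0$ implies $dM/dc=8\,\partial_cg(t_*)$. At $c=\frac18$ we have $t_*=\frac{11}{16}$, so logarithmic differentiation of (13) and of $m$ gives

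$$\frac{d}{dc}\log\frac Mm=\frac{56}{11}+\frac{11}2-\frac{32}3=-\frac5{66}.$$

This proves (d). □

Since $\frac19>\frac1{17}$, the pressure block determines the optimal factor of the triangular system (6) for every $c>0$. That factor is $\rho_{opt}(c)$, and it does not depend on $h$.

**Remark.** Definition (7), which is that of [9], omits the pairs in which both frequencies are high. For example, at $\vec\theta=(\pi,0)$ and $c=\frac18$, the pressure block has $\tau_0=\tau_1=\frac47$. Identity (5) is valid at every frequency, and shows that $S(\frac{28}{31})$ multiplies $\varphi^1$ by $\frac{15}{31}$. Thus $\rho_{opt}$, here as in [9], is not a bound for all high frequencies.

## 5. Conclusion

The identity $I-S=(I-P_BTP_R)T$ expresses one minus the two-color eigenvalue as a product. For the Stokes pressure block, this reduces the optimization of (7) to a completed square and a cubic in one variable. The main theorem of Zhu and Zhang follows for all $c>0$ from a single formula, with $\omega_{opt}(\frac18)$ corrected to $28/31$. The same product shows that the optimal factor (7) lies between $1/9$ and $11/43$ whenever $c\ge1/27$.
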